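# Sharp Forgetting for Every Periodic Replay Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner that fits jointly realizable linear-regression tasks exactly may revisit some tasks several times per period. We determine the long-horizon worst-case forgetting of every such schedule up to absolute constants. After $m$ periods it is $\Theta(\kappa(1+\sigma)/m)$, where $\kappa$ and $\sigma$ are a Poincaré constant and an isoperimetric constant of the schedule's periodic orbits on *inconsistent* tasks. Both are values of semidefinite programs posed on one period. For large $\sigma$ the leading constant is $1/(2\pi)$, whatever the schedule. We then optimize the schedule. For $T$ tasks and $k$ fits, the cyclic order has forgetting $\Theta(T^3/k)$. A bounded number of different sweeps improves the exponent of $T$ only to $2$. With at most two visits per task, the optimal exponent is exactly $5/3$. An explicit schedule attains $O(T\log T/k)$, and every data-independent deterministic order has forgetting $\Omega(T/k)$.

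**Keywords:** Continual learning, replay, products of projections, worst-case forgetting, limit cycles

## 1 Introduction

When regression tasks share a solution and each is fitted with the smallest possible parameter change, the error evolves by orthogonal projections. Later fits disturb earlier ones. The simplest remedy is replay, that is, fitting old tasks again. We ask how much a given pattern of replay helps, and which pattern is best.

For the cyclic order on $T$ tasks, Evron et al. (2022) proved that forgetting after $k$ fits can be $\Omega(T^2/k)$, and Swartworth et al. (2023) proved that it is $O(T^3/k)$. Zhu (2026) showed that the upper bound is sharp, found the leading constant $1/(2\pi^4)$, and left noncyclic orders open. The cyclic upper bound can be applied to any periodic schedule by treating repeated visits as different tasks. It then worsens with every added visit, so it cannot detect a benefit of replay.

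Our first two theorems give the sharp rate for every periodic schedule. Run the schedule on affine subspaces that need not intersect, and consider a trajectory that closes after one period. Its energy is the sum of its squared steps. Let $\kappa$ be the largest endpoint residual per unit energy, and let $\sigma$ be the largest normalized enclosed area per unit energy. Forgetting on *realizable* tasks is then of order $\kappa(1+\sigma)/m$ for large $m$.

The next two theorems optimize over schedules. The table gives the best possible coefficient of $1/k$.

| Schedules allowed | Best coefficient |
|---|---|
| One visit per task in a period (Zhu 2026) | $\Theta(T^3)$ |
| At most $p$ permutations in a period, $p\ge2$ fixed | $T^{2+o(1)}$ |
| At most two visits per task in a period | $T^{5/3+o(1)}$ |
| No restriction | Between $T/33$ and $70\,T\log_2T$ |

Repeated tasks create two difficulties. First, a closed path can no longer be chosen freely, because all visits to a task must use the same subspace. The exact path factorization of Zhu (2026) is then unavailable. We replace it by a compactness argument on Gram matrices and a resolvent transformation. Second, the orbits that attain $\kappa$ and $\sigma$ may be unrelated. We show that any two orbits can be superposed within one task family, so that one stores the error and the other exposes it at the prescribed horizon.

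**Related work.** The sectorial estimates, graph realization, and delayed return of Zhu (2026) are the closest antecedents, and we indicate where each is used. Badea and Seifert (2016) and Reich and Zalas (2023) establish the time exponents for cyclic projections in Hilbert space. Yu and Diakonikolas (2026) give tight bounds for cyclic Kaczmarz in terms of the data matrix. The limiting behavior of Kaczmarz's method on inconsistent systems goes back to Tanabe (1971). Encoding trajectories by Gram matrices is the performance-estimation method of Drori and Teboulle (2014), which Kamri et al. (2025) apply to cyclic coordinate methods. Those programs grow with the horizon, whereas ours involve one period.

A forward sweep followed by a backward sweep is the symmetric Kaczmarz method (Björck and Elfving 1979). Our schedules apply this symmetrization recursively. In the condition-number setting, Sun and Ye (2021) prove a quadratic gap between cyclic and randomized orders, and Xiao et al. (2021) show that a single symmetrization does not remove it. For independently sampled tasks, expected forgetting is $O(1/k)$; see Schliserman and Koren (2026), who also credit this rate to Dereziński and Dong. Our guarantees concern a fixed order and hold for all task families at once.

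## 2 Model and main result

There are $T\ge2$ tasks, with data matrices $\|X_i\|\le1$ and labels generated by a common parameter. Fitting task $i$ multiplies the parameter error by the orthogonal projection $P_i$ onto $\ker X_i$. Put $Q_i=I-P_i$. We have $X_i^\top X_i\preceq Q_i$, with equality for orthonormal rows or a zero row. The worst-case average loss at error $x$ is therefore

$$F(x)=\frac1T\sum_{i=1}^T\|Q_ix\|^2 .$$

A *schedule* is a word $w=w_1\cdots w_\ell$ in which every task appears. Put $A=P_{w_\ell}\cdots P_{w_1}$ and

$$M_w(m)=\sup F(A^mx),$$

where the supremum runs over all finite dimensions, all real projection families, and $\|x\|\le1$. Since $m$ periods use $k=m\ell$ fits, we compare schedules through

$$c_-(w)=\liminf_{m\to\infty}m\ell\,M_w(m),\qquad c_+(w)=\limsup_{m\to\infty}m\ell\,M_w(m).$$

A *closed orbit* of $w$ is a sequence $y_0,\dots,y_\ell=y_0$ in a finite-dimensional real or complex Hilbert space whose steps $d_t=y_{t-1}-y_t$ satisfy

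$$\langle d_t,\,y_s-y_t\rangle=0\qquad\text{whenever } 1\le s,t\le\ell,\ w_s=w_t. \tag{1}$$

Inner products are conjugate-linear in the first argument. Let $L_i$ be the affine hull of $\{y_t:w_t=i\}$ over the scalar field. Condition (1) says that $y_t$ is the projection of $y_{t-1}$ onto $L_{w_t}$. Conversely, every trajectory of $w$ on affine subspaces that closes after one period satisfies (1).

Define the energy, residual, and area of a closed orbit by

$$\mathcal E=\sum_t\|d_t\|^2,\qquad \mathcal R=\frac1T\sum_i\operatorname{dist}(y_0,L_i)^2,\qquad \mathcal S=\operatorname{Im}\sum_t\langle y_t,y_t-y_{t-1}\rangle .$$

Closedness gives

$$\sum_t\langle y_t,y_t-y_{t-1}\rangle=\tfrac12\mathcal E+\mathrm i\,\mathcal S. \tag{2}$$

Taking suprema over nonconstant closed orbits, put

$$\kappa(w)=\sup_{\text{real}}\frac{\mathcal R}{\mathcal E},\qquad \sigma(w)=\sup_{\text{complex}}\frac{2|\mathcal S|}{\mathcal E}.$$

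Nonconstant orbits exist, since assigning a point to each task always gives a closed orbit.

**Theorem 1** (Sharp forgetting for every schedule)**.** *For every schedule $w$ of length $\ell$,*

$$\frac{\ell\,\kappa(w)(1+\sigma(w))}{110}\le c_-(w)\le c_+(w)\le\ell\,\kappa(w)(1+\sigma(w)).$$

**Theorem 2** (A universal leading constant)**.** *For every $\varepsilon>0$ there is $s_0$ such that every schedule with $\sigma(w)\ge s_0$, on any number of tasks, satisfies*

$$\left|\frac{c_\pm(w)}{\ell\,\kappa(w)\sigma(w)}-\frac1{2\pi}\right|\le\varepsilon .$$

For the cyclic word, (1) is vacuous. The discrete Dirichlet inequality gives $\kappa=[4T\sin^2(\pi/2T)]^{-1}$, and Fourier expansion of (2) gives $\sigma=\cot(\pi/T)$. Theorem 2 then returns Zhu's coefficient $T^3/(2\pi^4)$.

Both invariants are values of semidefinite programs. Introduce vectors $r_1,\dots,r_T$ subject to

$$\langle r_i,\,y_0-y_t\rangle=\|r_i\|^2\qquad\text{whenever }w_t=i. \tag{3}$$

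This forces $\|r_i\|\le\operatorname{dist}(y_0,L_i)$, and the vector from the nearest point of $L_i$ to $y_0$ attains equality. Conditions (1) and (3), closedness $\|\sum_td_t\|^2=0$, and the normalization $\mathcal E=1$ are linear in the Gram matrix of the $d_t$ and $r_i$. So are the objectives $T^{-1}\sum_i\|r_i\|^2$ and $\mathcal S$. The feasible sets are compact because $\|r_i\|^2\le\ell\,\mathcal E$. In particular, both suprema are attained.

## 3 The best schedules

Logarithms are to base two.

**Theorem 3** (Unrestricted replay)**.** *For every $T\ge2$ there is a schedule of length $\ell\le2T\log T$ such that, for all $m\ge1$ and $k=m\ell$,*

$$M_w(m)\le\frac{35}{m}\le\frac{70\,T\log T}{k}.$$

*Every fixed sequence of $k$ fits that includes all tasks, periodic or not, has worst-case forgetting at least $T/(33k)$.*

**Theorem 4** (Limited replay)**.** *Fix integers $r,p\ge2$. The following hold for all sufficiently large $T$, with positive constants depending only on their subscripts.*

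*(a) Every schedule with at most two visits per task has $c_-(w)\ge c\,T^{5/3}/\log^{2/3}T$. One such schedule has $c_+(w)\le C\,T^{5/3}$.*

*(b) Every schedule with at most $r$ visits per task has $c_-(w)\ge c_r\,T^{1+(2r)^{-r}}/\log^{r-1}T$. If $r$ is a power of two, one such schedule has $c_+(w)\le C_r\,T^{(2r+1)/(2r-1)}$.*

*(c) Every concatenation of at most $p$ permutations has $c_-(w)\ge c_p\,T^2/\log^{p-1}T$. A permutation followed by its reversal has $c_+(w)\le C\,T^2$.*

Thus no bounded number of visits gives exponent one. Also, two well-placed visits per task outperform any fixed number of complete sweeps.

## 4 Upper bounds from closed orbits

Write $H=I-A$ and

$$\Delta(x)=\|x\|^2-\|Ax\|^2=2\operatorname{Re}\langle x,Hx\rangle-\|Hx\|^2 . \tag{4}$$

**Lemma 5** (Almost closed orbits)**.** *Let $\kappa'>\kappa(w)$ and $s>\sigma(w)$. There is $C=C(w,\kappa',s)$ such that every projection family satisfies*

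$$\begin{aligned}F(x)&\le\kappa'\Delta(x)+C\|Hx\|^2&&(x\text{ real}),\\ 2|\operatorname{Im}\langle x,Hx\rangle|&\le s\,\Delta(x)+C\|Hx\|^2&&(x\text{ complex}).\end{aligned} \tag{5}$$

*Proof.* Put $y_0=x$, $y_t=P_{w_t}y_{t-1}$, and $r_i=Q_ix$. These vectors satisfy (1) and (3), with $\sum_t\|d_t\|^2=\Delta(x)$ and $\sum_td_t=Hx$. If $\Delta(x)=0$, every projection fixes $x$ and (5) is trivial. Otherwise rescale so that $\Delta(x)=1$.

Consider the compact set of real Gram matrices satisfying (1), (3), and $\mathcal E=1$, without requiring closedness. The continuous function $f=T^{-1}\sum_i\|r_i\|^2-\kappa'$ is negative wherever $\sum_td_t=0$. On the compact subset $\{f\ge0\}$, the function $\|\sum_td_t\|^2$ is therefore bounded away from zero. Hence $f\le C\|\sum_td_t\|^2$ on the whole set, which is the first inequality.

Since $\langle y_t,d_t\rangle=0$, we have

$$\operatorname{Im}\langle x,Hx\rangle=\operatorname{Im}\sum_t\langle y_0-y_t,d_t\rangle.$$

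The right side depends only on the Gram matrix of the steps, and it equals $\mathcal S$ on closed orbits. The same compactness argument with Hermitian Gram matrices gives the second inequality. □

Call a matrix $G$ *$s$-sectorial* if $\operatorname{Re}\langle x,Gx\rangle\ge0$ and $|\operatorname{Im}\langle x,Gx\rangle|\le s\operatorname{Re}\langle x,Gx\rangle$ for all complex $x$. Let $\Gamma(s)$ be the supremum of $\operatorname{Re}\langle e^{-G}x,Ge^{-G}x\rangle$ over such matrices and unit vectors. We use three results of Zhu (2026, Lemmas 7 and 14 and Theorem 3).

- Every product $A$ of $\ell$ orthogonal projections satisfies $\|HA^m\|\le K_\ell/(m+1)$ and $\|A^m-e^{-mH}\|\le K_\ell/m$.
- Every $s$-sectorial $G$ satisfies $\|Ge^{-G}\|\le\frac12\sqrt{1+s^2}$. In particular, $\Gamma(s)\le(1+s)/2$.
- As $s\to\infty$, $\Gamma(s)\le s/(4\pi)+O(s^{2/3})$.

The last two are stated there for a positive definite Hermitian part. They extend to the semidefinite case by adding $\varepsilon I$ and letting $\varepsilon\to0$.

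**Proposition 6.** *Suppose (5) holds for all projection families, with some $\kappa',s,C>0$. Then*

$$c_+(w)\le2\ell\kappa'\,\Gamma(s)\le\ell\kappa'(1+s).$$

*Proof.* Implicit constants below depend only on $\ell,\kappa',s,C$. Put $b=C/(2s)$ and $G=H(I+bH)^{-1}$. By (4), the Hermitian part of $H$ is positive semidefinite, so $\|(I+bH)^{-1}\|\le1$. For $u=(I+bH)x$,

$$\langle u,Gu\rangle=\langle x,Hx\rangle+b\|Hx\|^2 .$$

Hence (4) and (5) show that $G$ is $s$-sectorial. They also show that $H$ is $(s+C)$-sectorial. Consequently $\|H^2e^{-tH}\|$ and $\|G^2e^{-tG}\|$ are $O(t^{-2})$.

The matrices $G$ and $H$ commute, and

$$H-G=bH^2(I+bH)^{-1}=bG^2(I+bH).$$

In the identity

$$e^{-mG}-e^{-mH}=\int_0^m(H-G)e^{-tH}e^{-(m-t)G}\,dt,$$

use the first expression for $t\ge m/2$ and the second for $t<m/2$. Both semigroups are contractive, so the integral is $O(1/m)$. Thus for $\|x\|\le1$, the vectors $u=A^mx$ and $v=e^{-mG}x$ differ by $O(1/m)$.

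We have $\|Hu\|=O(1/m)$ and $\|(H-G)u\|\le b\|H^2A^m\|=O(m^{-2})$. By (4) and (5),

$$F(u)\le2\kappa'\operatorname{Re}\langle u,Gu\rangle+O(m^{-2}).$$

The map $u\mapsto(\operatorname{Re}\langle u,Gu\rangle)^{1/2}$ is a seminorm bounded by $\sqrt2\|u\|$. Its value at $v$ is at most $(\Gamma(s)/m)^{1/2}$. Therefore $mF(u)\le2\kappa'\Gamma(s)+O(m^{-1/2})$, uniformly over families. □

Let $\kappa'\downarrow\kappa(w)$ and $s\downarrow\sigma(w)$ to obtain the upper bound in Theorem 1. Taking $s=\sigma(w)+1$ instead gives the upper bound in Theorem 2.

## 5 A delayed return for every schedule

Call a pair $(K,B)$ of real $d\times d$ matrices, with $B\succeq0$, *attainable* if the following data exist. There are orthogonal projections $\Pi_i$ on a Euclidean space $V$, linear maps $C_i:\mathbb R^d\to\ker\Pi_i$, and linear maps $Y_0,\dots,Y_\ell=Y_0$ from $\mathbb R^d$ to $V$, such that

$$Y_t=\Pi_{w_t}Y_{t-1}+C_{w_t},\qquad K=\sum_tY_t^\top(Y_t-Y_{t-1}),\qquad B\preceq\frac1T\sum_iR_i^\top R_i,$$

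where $R_i=Y_0-\Pi_iY_0-C_i$.

Sums of attainable pairs are attainable, by taking the direct sum of the spaces $V$. Precomposing all maps with a matrix $U$ shows that $(U^\top KU,U^\top BU)$ is attainable as well.

The next lemma extends the graph realization of Zhu (2026, Theorem 8), which has $\Pi_i=0$.

**Lemma 7** (Realization)**.** *If $(K,B)$ is attainable and $\|z\|=1$, then $c_-(w)\ge\ell\,\|B^{1/2}e^{-K}z\|^2$.*

*Proof.* The component of $Y_t$ in $\bigcap_i\operatorname{ran}\Pi_i$ does not depend on $t$ and contributes to neither $K$ nor $R_i$. We may thus assume that this intersection is zero. Then $\Pi=\Pi_{w_\ell}\cdots\Pi_{w_1}$ has norm less than one.

Put $\epsilon=m^{-1/2}$. On $\mathbb R^d\oplus V$, let $P_i$ project onto

$$\{(u,\ \epsilon C_iu+b):u\in\mathbb R^d,\ b\in\operatorname{ran}\Pi_i\}.$$

It maps $(u,\epsilon v)$ to $(u',\epsilon v')$, where

$$u'=(I+\epsilon^2C_i^\top C_i)^{-1}(u+\epsilon^2C_i^\top v),\qquad v'=\Pi_iv+C_iu'. \tag{6}$$

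At step $t$ with $v=Y_{t-1}u$, the term of order $\epsilon^2$ in $u'-u$ is

$$-\epsilon^2C_{w_t}^\top(Y_t-Y_{t-1})u=-\epsilon^2Y_t^\top(Y_t-Y_{t-1})u.$$

Here we used that $Y_t-Y_{t-1}$ maps into $\ker\Pi_{w_t}$, while $Y_t-C_{w_t}$ maps into $\operatorname{ran}\Pi_{w_t}$. In the coordinates $u$ and $f=v-Y_0u$, one period therefore acts as

$$u\mapsto(I-\epsilon^2K)u+O(\epsilon^4\|u\|+\epsilon^2\|f\|),\qquad f\mapsto\Pi f+O(\epsilon^2\|u\|+\epsilon^2\|f\|).$$

Start from $u=z$ and $f=0$. This vector has norm $1+O(\epsilon^2)$, so $u$ stays bounded. Since $\|\Pi\|<1$, we have $f=O(\epsilon^2)$ in all periods. After $m$ periods,

$$u=(I-K/m)^mz+O(1/m)\longrightarrow e^{-K}z.$$

By (6), the squared residual of task $i$ is then $\epsilon^2\|R_iu\|^2+O(\epsilon^4)$. Averaging over tasks and normalizing the initial vector proves the claim. □

A closed orbit satisfies $y_t=\Pi_{w_t}y_{t-1}+c_{w_t}$, where $\Pi_i$ projects onto the direction space of $L_i$ and $c_i$ is the point of $L_i$ nearest the origin. This gives two kinds of attainable pairs. Write $\kappa=\kappa(w)$ and $\sigma=\sigma(w)$.

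First take a real orbit with $\mathcal E=2$ and $\mathcal R=2\kappa$. By (2), the scalar pair $(1,2\kappa)$ is attainable. Precomposition and summation show that

$$(D,\,2\kappa D)\text{ is attainable for every }D\succeq0. \tag{7}$$

Next take a complex orbit with $\mathcal E=2$ and $|\mathcal S|=\sigma$. Complex conjugation lets us choose the sign of $\mathcal S$. Identify $\mathbb R^2$ with $\mathbb C$, and set $Y_t\zeta=\zeta y_t$ and $C_i\zeta=\zeta c_i$. By (2), $K$ is multiplication by $1\pm\mathrm i\sigma$. Let $J$ be rotation by a right angle. Scaling and adding a multiple of the identity from (7) show that

$$(aI+\omega J,\,0)\text{ is attainable whenever }a\ge0,\ |\omega|\le\sigma a. \tag{8}$$

*Proof of the lower bound in Theorem 1.* We use a continuous-time form of the return argument of Zhu (2026, Lemma 4). Let $n=\lfloor\sigma/\pi\rfloor$, $d=2n+1$, and $\beta=d/3$. Put

$$\Omega=0\oplus\pi J\oplus\cdots\oplus n\pi J,\qquad v=d^{-1/2}(1,\sqrt2,0,\dots,\sqrt2,0)^\top.$$

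By (7) and (8), the pair $K=I+\Omega+\beta vv^\top$, $B=2\kappa\beta vv^\top$ is attainable.

Let $v_t=e^{t\Omega}v$ and $z=v_1$. Since $\langle v,v_t\rangle=d^{-1}(1+2\sum_{j=1}^n\cos\pi jt)$, orthogonality of the cosines gives

$$\beta\int_0^1\langle v_t,z\rangle^2dt=\frac\beta d=\frac13 .$$

The curve $\gamma(t)=e^{t(I+\Omega)}e^{-tK}z$ solves $\gamma'=-\beta v_tv_t^\top\gamma$. Put

$$a=\beta\int_0^1\langle v_t,z\rangle\langle v_t,\gamma\rangle\,dt,\qquad b=\beta\int_0^1\langle v_t,\gamma\rangle^2dt .$$

Then $\langle z,\gamma(1)\rangle=1-a$ and $\|\gamma(1)\|^2=1-2b$. From $\|\gamma(1)-z\|^2\ge0$ we get $b\le a$. Cauchy–Schwarz gives $a^2\le b/3$, and hence $a\le1/3$. Therefore $\langle v,e^{-K}z\rangle=e^{-1}(1-a)\ge2/(3e)$.

Since $d\ge(1+\sigma)/(1+\pi)$, Lemma 7 yields

$$c_-(w)\ge\frac{8\,\ell\kappa d}{27e^2}\ge\frac{\ell\kappa(1+\sigma)}{110}.\qquad\square$$

*Proof of the lower bound in Theorem 2.* Zhu (2026, Lemmas 11 and 12 and equation (28)) proves the following. For every $\varepsilon>0$ and all large $s$, there are a finite real diagonal matrix $\Lambda$, a unit vector $v$, and $\beta>0$ such that

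$$K=|\Lambda|+\mathrm is\Lambda+\beta vv^*\quad\text{satisfies}\quad\beta\|e^{-K^*}v\|^2\ge\Big(\frac1{4\pi}-\varepsilon\Big)s .$$

Take $s=\sigma$ and view $K$ as a real matrix. It is a direct sum of blocks from (8), plus the positive semidefinite matrix $\beta vv^*$. Hence $(K,2\kappa\beta vv^*)$ is attainable. Lemma 7, with $z$ parallel to $e^{-K^*}v$, gives $c_-(w)\ge\ell\kappa\sigma\,(1/(2\pi)-2\varepsilon)$. □

## 6 Nested palindromes

Choose positive integers $n_1,\dots,n_h$, and put $N_0=1$ and $N_j=n_1\cdots n_j$. Assume $N_{h-1}\le T\le N_h$. Build a tree whose root contains all tasks, splitting each node at depth $j-1$ as evenly as possible into $n_j$ children. A node at depth $j$ contains at most $\lceil T/N_j\rceil$ tasks.

The word of a node at depth $h$ is its task, or is empty. A node whose children have words $u_1,\dots,u_n$ receives the word

$$u_1\cdots u_n\,u_n\cdots u_1 .$$

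The *full schedule* is the word of the root, and it visits each task $2^h$ times. The *half schedule* is its first half, and it visits each task $2^{h-1}$ times.

All node words are palindromes, and their products have the form $W=U^\top U$. Thus $0\preceq W\preceq I$, and

$$\|x-Wx\|^2\le\|x\|^2-\|Wx\|^2 . \tag{9}$$

**Lemma 8.** *Both schedules satisfy*

$$F(x)\le2\Big(\sum_{j=1}^h\sqrt{n_j/N_{j-1}}\Big)^2\Delta(x).$$

*Proof.* Run one period from $x$. Let $\Delta_v$ be the squared norm lost during the first execution of node $v$. At each depth these executions are disjoint, so the $\Delta_v$ sum to at most $\Delta(x)$.

Fix a task $i$ with ancestors $v_0,\dots,v_{h-1}$. For $j<h$, let $z_j$ be the iterate when $v_j$ first begins. Let $z_h$ be the iterate just after the first fit of $i$. At most $n_j$ complete child words of $v_{j-1}$ lead from $z_{j-1}$ to $z_j$. By (9) and Cauchy–Schwarz, $\|z_j-z_{j-1}\|^2\le n_j\Delta_{v_{j-1}}$. Hence

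$$\|Q_ix\|\le\|x-z_h\|\le\sum_j\big(n_j\Delta_{v_{j-1}}\big)^{1/2}.$$

A node at depth $j-1$ contains at most $2T/N_{j-1}$ tasks. The average of $\Delta_{v_{j-1}}$ over $i$ is therefore at most $2\Delta(x)/N_{j-1}$. Minkowski's inequality completes the proof. □

*Proof of Theorem 3.* Take $N_j=2^{2^j+j-1}$, and let $h$ be least with $N_h\ge T$. Then $2^h\le2\log T$ and $n_j/N_{j-1}=2^{3-j}$. Lemma 8 gives $F\le94\Delta$. For the full schedule $0\preceq A\preceq I$, so

$$\Delta(A^mx)\le\max_{0\le\lambda\le1}\lambda^m(1-\lambda)\le\frac1{em}.$$

This proves the upper bound.

For the lower bound, sort the tasks by their last visits. Among the last $\lfloor T/2\rfloor$, some task $b$ is visited $\nu\le3k/T$ times. Work in the plane. Give the first $\lceil T/2\rceil$ tasks a common line, give $b$ a line at angle $\theta$ to it, and give all other tasks the whole plane.

Start at a unit vector on the common line. The iterate changes lines at most $2\nu-1$ times and ends on the line of $b$. With $\sin^2\theta=1/(2\nu)$, the forgetting is at least

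$$\tfrac12\sin^2\theta\,(\cos^2\theta)^{2\nu-1}\ge\frac1{4e\nu}\ge\frac{T}{33k}.\qquad\square$$

*Proof of the upper bounds in Theorem 4.* Write $r=2^{h-1}$, and take $n=\lceil T^{1/(2r-1)}\rceil$ and $n_j=n^{2^{j-1}}$. For large $T$ we have $N_{h-1}\le T\le N_h$. Since $n_j/N_{j-1}=n$, the half schedule satisfies $F\le2h^2n\Delta$.

Its product consists of $n$ positive semidefinite contractions. Let $x=z_0,\dots,z_n$ be the successive images of a complex vector under them, and put $D_j=z_{j-1}-z_j$. Each $\langle z_{j-1},D_j\rangle$ is real. By (9),

$$2|\operatorname{Im}\langle x,Hx\rangle|=2\Big|\operatorname{Im}\sum_{i<j}\langle D_i,D_j\rangle\Big|\le(n-1)\sum_j\|D_j\|^2\le(n-1)\Delta(x).$$

Proposition 6 gives $c_+(w)\le2rh^2Tn^2$. This proves the upper bound in (b), and the case $r=2$ gives (a). For (c), use the full schedule with $h=1$ and $n_1=T$. Then $F\le2T\Delta$ and $\Delta(A^mx)\le1/(em)$. □

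## 7 Lower bounds for limited replay

By Theorem 1, it suffices to construct closed orbits. We may discard tasks when doing so. A closed orbit of the subword on a set of tasks extends to $w$ by taking zero steps at all other visits. Its energy, its area, and the residuals of the retained tasks are unchanged.

We use two elementary facts. The first is *halving*. Two disjoint sets in a linear order have subsets, each of at least half the size, one of which entirely precedes the other. To find them, compare the medians.

The second concerns contractions $U,V$ and unit vectors $a,b,c$:

$$\langle b,Ua\rangle\ge1-\eta,\quad\langle c,Vb\rangle\ge1-\eta\quad\Longrightarrow\quad\langle c,VUa\rangle\ge1-4\eta . \tag{10}$$

For $\eta\le1$, split $Ua$ and $V^\top c$ along $b$ to get the lower bound $2(1-\eta)^2-1$. For larger $\eta$ the claim is trivial.

### 7.1 One transfer in several orders

**Lemma 9** (Simultaneous transfer)**.** *Given $p$ linear orders on $N$ tasks, one can assign subspaces to the tasks and choose orthonormal vectors $e,e'$ so that the product $W$ of the projections in each of the orders satisfies*

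$$\langle e',We\rangle\ge1-\frac{C_p\log^{p-1}(2N)}{N}.$$

*Proof.* For $p=1$, use lines at angles $\pi j/(2N)$ from $e$. Then $\langle e',We\rangle=\cos^N(\pi/2N)\ge1-\pi^2/(8N)$. We proceed by induction on $p$. Unused tasks receive the whole space.

*Crossed pairs.* Call disjoint sets $X,Y$ of $n$ tasks each a crossed pair of size $n$ if one entirely precedes the other in every order, and both possibilities occur. The orders then form two groups, each with at most $p-1$ members.

Take orthonormal $e_1,\dots,e_4$. By induction, each of the following four transfers can be made with loss $\eta=C_{p-1}\log^{p-2}(2N)/n$.

| Orders | Transfer by $X$ | Transfer by $Y$ |
|---|---|---|
| $X$ before $Y$ | $e_1\to e_2$ | $e_2\to e_4$ |
| $Y$ before $X$ | $e_3\to e_4$ | $e_1\to e_3$ |

The two transfers in each column involve disjoint pairs of vectors. Place them in orthogonal spaces, and give each task the direct sum of its two subspaces. By (10), $\langle e_4,We_1\rangle\ge1-4\eta$ in every order.

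Now let $a,b$ be unit vectors at angle $\theta\le\pi/2$. After an isometric embedding we can write

$$a=\sqrt{\cos\theta}\,e_0+\sqrt{1-\cos\theta}\,e_1,\qquad b=\sqrt{\cos\theta}\,e_0+\sqrt{1-\cos\theta}\,e_4,$$

where $e_0$ is a new orthogonal unit vector. Adding $e_0$ to every subspace gives

$$\langle b,Wa\rangle\ge1-2\eta\theta^2. \tag{11}$$

*Finding crossed pairs.* For a set $S$ of at least two tasks, call its first $\lfloor|S|/2\rfloor$ members in an order its first half in that order. Let $S^-$ consist of the tasks in every first half, and $S^+$ of those in none. The remaining tasks are *lost* at $S$. Starting from all tasks, recurse on $S^-$ and $S^+$. There are at most $\log(2N)$ levels of splitting, and sets at the same level are ordered identically in all orders.

Suppose $\lambda>0$ tasks are lost at $S$. Then the first half in some order differs from that in the first order by at least $\lambda/(p-1)$ tasks. The two set differences have equal size and occur in opposite succession in these two orders. Halving in the other orders gives a crossed pair in $S$ of size at least $\lambda/(p2^p)$.

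Every task is either lost or ends as a singleton. If at least $N/2$ end as singletons, all orders agree on them and the case $p=1$ applies. Otherwise some level loses at least $N/(2\log(2N))$ tasks. We obtain a sequence of crossed pairs, ordered identically in all orders, with total size at least $c_pN/\log(2N)$.

*Concatenation.* Keep the odd-numbered or the even-numbered pairs, whichever have the larger total size. Let their sizes be $n_1,\dots,n_q$, with sum $n$. Choose unit vectors $e=a_0,\dots,a_q=e'$ along a quarter circle, with consecutive angles $\theta_j=\pi n_j/(2n)$.

Use the $j$th kept pair to transfer $a_{j-1}$ to $a_j$ as in (11). For $j<q$, take one task from the discarded pair that follows it, and give that task the line through $a_j$. These line projections make $\langle e',We\rangle$ the product of the $q$ transfer coefficients. Their losses sum to at most

$$2C_{p-1}\log^{p-2}(2N)\sum_j\frac{\theta_j^2}{n_j}=\frac{\pi^2C_{p-1}\log^{p-2}(2N)}{2n}.$$

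If this is at most one, the product is at least one minus this quantity, as required. Otherwise the lemma holds with all projections equal to the identity. □

### 7.2 Tasks that share time intervals

The *span* of a set of visits is the number of positions from the first to the last, inclusive.

**Lemma 10.** *Suppose $N$ tasks have all their visits in $p$ disjoint intervals of the period. Suppose each of them is visited in each interval, with span at most $g$ there. If $N\ge C_pg$, then*

$$\kappa(w)\ge\frac{c_pN^2}{Tg\log^{p-1}(2T)} .$$

*Proof.* In each interval, order the tasks by their first visits. If two tasks are at least $g$ places apart, all visits of one precede all visits of the other.

Form a sufficiently large number of disjoint sets of equal size, the number depending only on $p$. Repeated halving separates every two sets in every order. Repeated use of the monotone subsequence theorem (Erdős and Szekeres 1935) then gives three sets $X,Z,Y$ with $Z$ in the middle in every order. Discard the last $g$ tasks of each set in each order. The three sets now occupy disjoint time ranges in each interval, and each has at least $c_pN$ tasks.

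In a given interval, the span of a task overlaps fewer than $2g$ others. We can therefore thin $X$ and $Y$ greedily to at least $c_pN/g$ tasks each, with pairwise disjoint spans. Discard all tasks outside the three sets. Repeated visits to a task of $X$ or $Y$ within an interval are now consecutive, and they act as one projection.

Apply Lemma 9 to $X$ and to $Y$, reading each of their orders in the direction away from $Z$. Embed both constructions in one space, with the same $e,e'$. Let $\eta=C_pg\log^{p-1}(2T)/N$ bound their losses. Assign the point $e$ to all tasks of $Z$.

Consider the resulting periodic trajectory. Between consecutive blocks of $Z$, it starts at $e$, undergoes one transfer, and then undergoes the transpose of a transfer. By (10), it arrives at a vector $u$ with $\langle e,u\rangle\ge1-4\eta$. The energy of this passage, including the step back to $e$, is

$$1-\|u\|^2+\|u-e\|^2=2-2\langle e,u\rangle\le8\eta .$$

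Thus $\mathcal E\le8p\eta$. The period ends after an outward transfer, so $\|y_0-e\|\ge\langle e',y_0\rangle\ge1-\eta$. If $\eta\le1/2$, then $\mathcal R\ge|Z|/(4T)$ and the claim follows.

If $\eta>1/2$, assign the point $0$ to $X$ and $Y$ instead. Then $\mathcal E=2p$ and $\mathcal R\ge|Z|/T$, which also suffices. □

### 7.3 Completion of Theorem 4

Since $\ell\ge T$, Theorem 1 gives $c_-(w)\ge T\kappa(1+\sigma)/110$. Part (c) follows from Lemma 10 with $N=T$ and $g=1$.

*Proof of the lower bound in (a).* Let $g$ be a median of the spans of the tasks over the whole period. Rank the $N\ge T/2$ tasks of span at most $g$ by first visit, and retain every $g$th one. These $n=\lfloor N/g\rfloor$ tasks have disjoint spans. If $n\ge2$, assigning them the successive $n$th roots of unity gives $\sigma\ge\cot(\pi/n)$. In every case,

$$1+\sigma\ge cT/g. \tag{12}$$

Put $g_0=T^{2/3}\log^{1/3}T$. If $g\le g_0$, Lemma 10 with $p=1$ gives $\kappa\ge cT/g$. Then $\kappa(1+\sigma)\ge c(T/g_0)^2$.

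Suppose $g>g_0$. At least $T/2$ tasks have two visits at distance at least $g/2$. For some $j\ge0$, at least $2^{-j-2}T$ of these distances lie in $[2^{j-1}g,2^jg)$. Cut the period into at most $8T/(2^jg)$ cells of length $2^{j-1}g$. The two visits of each such task lie one or two cells apart, so some pair of cells is shared by at least $g/64$ tasks.

Lemma 10, with two intervals and span one, gives $\kappa\ge cg^2/(T\log T)$. With (12), we get $\kappa(1+\sigma)\ge cg_0/\log T$. In both cases, $\kappa(1+\sigma)\ge c(T/\log T)^{2/3}$. □

*Proof of the lower bound in (b).* Put $a=(2r)^{-r}$, $x_0=0$, $x_{j+1}=2rx_j+a$, and $g_j=\ell T^{-x_j}$. Then $x_r\le1$, so $g_r\ge1$.

A task has at most $r-1$ gaps between consecutive visits. One of the $r$ ranges $(g_{j+1},g_j]$, $0\le j<r$, therefore contains none of them. At least $T/r$ tasks share such an index $j$. Split their visits into clusters at the gaps exceeding $g_j$. Every cluster has span at most $rg_{j+1}$, which is at most $g_j/4$ for large $T$.

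Cut the period into at most $5T^{x_j}$ cells of length $g_j/4$. There are $N\ge c_rT^{1-rx_j}$ tasks whose clusters start in exactly the same cells. Extending each of these cells to the right by $g_j/4$ gives at most $r$ disjoint intervals containing all their visits.

Since $\ell\le rT$, we have $N/(rg_{j+1})\ge c_rT^a$. Lemma 10 thus applies for large $T$, and it gives

$$\kappa\ge\frac{c_rT^{x_{j+1}-2rx_j}}{\log^{r-1}T}=\frac{c_rT^a}{\log^{r-1}T}.\qquad\square$$

## 8 Regression realizations and scope

The inconsistent tasks are only a device for computing $\kappa$ and $\sigma$. Lemma 7 converts their orbits into linear subspaces. Choosing orthonormal rows for the orthogonal complements, with labels from a common parameter, gives jointly realizable regression problems with the stated losses. Their dimension depends on the schedule but not on the horizon. Their subspaces depend on the horizon and remain fixed during training.

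Theorems 1, 2, and 4 take $m\to\infty$ with the schedule fixed. The compactness argument gives no explicit bound on when that regime begins, and we do not prove that $c_-(w)=c_+(w)$. Theorem 3 is nonasymptotic. Its upper bound concerns the ends of periods. All lower bounds allow tasks of arbitrary rank.

## 9 Discussion and conclusion

Up to an absolute constant, the long-horizon cost of a periodic schedule is determined by its length and by two properties of one period. The first is how much residual a closed orbit can sustain for a given energy. The second is how much rotation it can generate, which limits how sharply stored error can return. The cyclic order is poor in both respects. Nested reversals control both, and they improve its worst case by a factor of order at least $T^2/\log T$ without inspecting the data or changing the fitting rule.

Two gaps remain. We do not know whether the logarithm in Theorem 3 is necessary. For three or more visits per task, the optimal exponent is strictly above one and tends to one as the number of visits grows, but its exact value is open. By Theorem 1, the long-horizon forms of both questions are extremal problems about $\ell\kappa(1+\sigma)$ over finite words.
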